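\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
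\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PI}{\mathrm{P}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\KU}{K_{\mathrm{U}}}
\newcommand{\KV}{K_{\mathrm{V}}}
\newcommand{\KO}{K_{\mathrm{O}}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks[1]

\title[Generalization bounds for arbitrary labels]{Isoperimetric generalization bounds for binary linear classification with arbitrary labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

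\begin{document}

\begin{abstract}
Nakakita (2025) proved Poincar\'e and log-Sobolev inequalities for the joint law of a label and a label-weighted input, and deduced that uniform generalization errors concentrate around their mean.
His bounds require symmetric inputs and a generalized linear model for the labels, and they can grow exponentially in the true bias and signal.
We strengthen his functional inequalities and show that, in his models, a Poincar\'e inequality and a modified log-Sobolev inequality hold with absolute multiplicative constants.
This gives the parameter-free bound that he left open.
We then remove the label model: for symmetric inputs, an explicit dimension-free bound holds for every Lipschitz loss and every conditional law of the label.
Finally, for a class of convex losses containing the logistic loss, we remove the symmetry too, although the joint law then has no dimension-free concentration in general.
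\end{abstract}

\maketitle

\section{Introduction}

In binary classification one observes independent copies $\{(\bX_i,Y_i)\}_{i=1}^n$ of a pair $(\bX,Y)\in\R^d\times\{\pm1\}$ and seeks a rule that predicts the label $Y$ from the input $\bX$.
A linear rule is usually fitted by minimizing the empirical risk $\Risk_n$ in place of the population risk $\Risk$, where
\[
\Risk_n(\bw,b)=\frac1n\sum_{i=1}^n\ell\big(Y_i(\langle\bX_i,\bw\rangle+b)\big),\qquad \Risk(\bw,b)=\E[\Risk_n(\bw,b)].
\]
Here $\ell:\R\to\R$ is $L$-Lipschitz and $(\bw,b)$ ranges over $\calT=\{\|\bw\|\le R_{\bw}\}\times[-R_b,R_b]$.
The cost of this substitution is measured by the \emph{uniform generalization errors}
\[
\Err^+=\sup_{\calT}(\Risk-\Risk_n),\qquad \Err^-=\sup_{\calT}(\Risk_n-\Risk),\qquad \Err^{\mathrm{abs}}=\sup_{\calT}|\Risk-\Risk_n|.
\]
We write $\Err$ for any one of the three.
Its mean is controlled by Rademacher complexity, and our subject is the fluctuation $\Err-\E[\Err]$.

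\citet{Nak25} bounded this fluctuation independently of $d$ through functional inequalities for $(\bZ,Y)$, where $\bZ=Y\bX$.
His bounds assume that $\bX$ is symmetric, that is, $\bX$ and $-\bX$ have the same law, and that
\begin{equation}\label{eq:link}
\Pr(Y=y\mid\bX=\bx)=g\big(y(\langle\bx,\btheta_1\rangle+\theta_0)\big)
\end{equation}
for a link function $g$.
When $\theta_0\ne0$, he gives four bounds for four regimes of $(\btheta_1,\theta_0)$.
All four diverge when $|\theta_0|=\|\btheta_1\|\to\infty$ in the Gaussian-logistic model.
He asks whether his main theorem can be improved so as to remove the dependence on $\theta_0$ (Section 4.3.2 there), and, more ambitiously, whether one bound can serve for all $(\btheta_1,\theta_0)$ (Section 6.5 there).
We answer both questions affirmatively and show that the model \eqref{eq:link} is unnecessary.

\subsection{Main idea: Domination and cancellation}
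The earlier constants are governed by $\chi^2$-divergences, which are large when one class has very little mass in a region where the other has some.
We use one-sided comparisons of measures, which are insensitive to such regions.
Let $\bX$ be symmetric.
Under \eqref{eq:link} with non-decreasing $g$ and $\theta_0\ge0$,
\[
\Pr(\bZ\in\cdot\,,Y=-1)\le\Pr(\bZ\in\cdot\,,Y=+1),
\]
so the isoperimetry of the larger class can control the smaller one.
For arbitrary labels we still have $P_{\bZ}\le2P_{\bX}$.
This gives no Poincar\'e inequality, but it does give a transport-entropy inequality.
The latter suffices because each observation moves $\Err$ by an amount of order $1/n$.

For asymmetric $\bX$, the laws of $\bX$ and $-\bX$ can be at distance of order $\sqrt d$, and general Lipschitz functions of $\bZ$ do not concentrate.
We then study the maximizer in $\Err^-$.
When one observation is replaced, we move the maximizer along the sphere $\|\bw\|=R_{\bw}$ to follow it.
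The dimension-dependent loss from the old observation cancels the gain from the new one.
What remains is controlled by the singular values of the data matrix, and these do not depend on the labels.

\subsection{Contributions}
Theorem \ref{thm:functional} implies Theorem 1 of \citet{Nak25}.
It stays finite whenever the classes overlap, and in the model \eqref{eq:link} it gives Poincar\'e and modified log-Sobolev inequalities whose multiplicative constants are absolute.
For the ordinary log-Sobolev inequality one logarithmic factor remains, and we show that it is necessary.
Theorem \ref{thm:symmetric} is the concentration bound for arbitrary labels.
For instance, if $\bX\sim\calN(\mathbf 0,\bSigma)$, then with probability at least $1-\delta$,
\[
\Err-\E[\Err]\le L\Big(2\|\bSigma\|_{\op}^{1/2}R_{\bw}+\sqrt2R_b\Big)\sqrt{\frac{\log(\delta^{-1})}{n}},
\]
however $Y$ depends on $\bX$.
Theorem \ref{thm:asymmetric} obtains the same rate without symmetry, in particular for the logistic loss.
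Table \ref{tab:scope} compares the settings.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}\hline
Study & Inputs & Labels & Loss & Centre\\\hline
\citet{Nak24} & concentration property & arbitrary & logistic & zero\\
\citet{Nak25} & symmetric, isoperimetric & model \eqref{eq:link} & Lipschitz & mean\\
Theorem \ref{thm:symmetric} & symmetric, isoperimetric & arbitrary & Lipschitz & mean\\
Theorem \ref{thm:asymmetric} & log-Sobolev & arbitrary & logistic type & mean\\\hline
\end{tabular}
\medskip
\caption{Scope of the dimension-free concentration bounds.}\label{tab:scope}
\end{table}

\subsection{Literature review}
Besides \citet{Nak25}, the closest work is \citet{Nak24}, which allows misspecified labels but bounds the logistic generalization error itself rather than its fluctuation.
General inequalities for unbounded empirical processes \citep{Ada08,LvdG14} involve the envelope of the class, which here grows like $(\E\|\bX\|^2)^{1/2}$.
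For the upper tail of $\Err^+$ with a non-negative loss, \citet{BLM03} already give a bound without the envelope, at the price of a term $\ell(0)$; see Section \ref{sec:roles}.

Functional inequalities for mixtures are studied by \citet{CM10}, \citet{Sch19} and \citet{CCN21}.
The first two show that the log-Sobolev constant can diverge with the imbalance of the weights.
Overlap conditions appear in \citet{MR02} and \citet{KV23}.
Part (i) of Theorem \ref{thm:functional} adapts these ideas, in particular Schlichting's treatment of the difference of means, to the joint law.
Part (ii) uses the variational formula behind the perturbation argument of \citet{HS87}, and its restricted form of modified inequality is in the spirit of \citet{BL97}.

\citet{BNT15} showed that concentration is inherited by restricted measures.
We use an elementary version of this principle with a small explicit constant, together with the tensorization method of \citet{Mar86}; see also \citet{Kon14}.
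The asymmetric case relies on a moment inequality of \citet{BBLM05}.
The new ingredient there is the deterministic estimate of Lemma \ref{lem:cancel}.

\subsection{Paper organization}
Section \ref{sec:notation} fixes notation.
Section \ref{sec:functional} states the functional inequalities and their tail bounds, and Section \ref{sec:concentration} the results on generalization errors.
Section \ref{sec:asymptotic} gives asymptotic consequences.
Section \ref{sec:discussion} examines sharpness, and Section \ref{sec:conclusion} lists what remains open.
The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}
We keep the notation of \citet{Nak25} where possible.
The inputs and the reference measures on $\R^d$ have Lebesgue densities, and $C$ denotes absolute constants.
We write $\Ent(\xi)=\E[\xi\log\xi]-\E[\xi]\log\E[\xi]$, $H(\cdot\|\cdot)$ for relative entropy, and $\|\xi\|_k=\E[|\xi|^k]^{1/k}$.
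For a probability measure $\rho$ on $\R^d$, let $C_{\PI}(\rho)\le C_{\LS}(\rho)$ be the best constants in
\[
\Var_\rho(f)\le C_{\PI}(\rho)\E_\rho\|\nabla f\|^2,\qquad \Ent_\rho(f^2)\le2C_{\LS}(\rho)\E_\rho\|\nabla f\|^2.
\]
A statement involving one of these constants is understood to assume that it is finite.

Let $\calA_n$ be the set of functions on $(\R^d\times\{\pm1\})^n$ that are locally Lipschitz in the Euclidean variables.
For $f\in\calA_1$, put $f_\pm=f(\cdot,\pm1)$ and
\[
\nabla_yf(\bz,y)=\frac{f(\bz,y)-f(\bz,-y)}2,\qquad \Gamma_{\bZ}(f)=\|\nabla_{\bz}f\|^2,\qquad \Gamma_Y(f)=(\nabla_yf)^2.
\]
On $\calA_n$, the operators $\nabla_{y_i}$, $\Gamma_{\bZ_i}$ and $\Gamma_{Y_i}$ act on the $i$th pair.
Given $\delta\in(0,1]$, we abbreviate
\[
u=\frac{\log(\delta^{-1})}{n}.
\]

\section{Functional inequalities and tail bounds}\label{sec:functional}

\subsection{Settings}
In this section $(\bZ,Y)$ is any random pair in $\R^d\times\{\pm1\}$ such that $\bZ$ has a density.
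Name the two labels so that $p=\Pr(Y=+1)\ge q=\Pr(Y=-1)>0$.
Let $P_\pm$ be the law of $\bZ$ given $Y=\pm1$, and let $\eta=\Pr(Y=+1\mid\bZ)$.
The constants of \citet{Nak25} are
\begin{gather*}
K_{\PI}=\max_\pm C_{\PI}(P_\pm),\qquad K_{\LS}=\max_\pm C_{\LS}(P_\pm),\\
K_{\chi^2}=\max_\pm\chi^2(P_{\bZ}\|P_\pm),\qquad \KV=4pq,\qquad \KU=1/q.
\end{gather*}
We add the overlap constant
\[
\KO=\frac{\Var(Y)}{\E[\Var(Y\mid\bZ)]}=\frac{pq}{\E[\eta(1-\eta)]}.
\]
It is finite unless $P_+$ and $P_-$ are mutually singular, whereas $K_{\chi^2}<\infty$ forces them to be equivalent.

\begin{definition}
The law of $(\bZ,Y)$ is \emph{ordered} if $qP_-\le pP_+$, or equivalently if $\eta\ge1/2$ almost surely.
\end{definition}

If $\bX$ has an even density $p_{\bX}$ and \eqref{eq:link} holds, then $(Y\bX,Y)$ has density $g(\langle\bz,\btheta_1\rangle+y\theta_0)p_{\bX}(\bz)$.
This law is therefore ordered for every non-decreasing $g$ and every $(\btheta_1,\theta_0)$, after exchanging the names of the labels if $\theta_0<0$.

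\subsection{Functional inequalities}

\begin{theorem}\label{thm:functional}
Let $f\in\calA_1$.

(i) We have $\KO-1\le K_{\chi^2}$.
Let $(A,B)$ be either $(\KO-1,\KO)$ or $(K_{\chi^2},\KV)$.
For $c,c^*\in[1,\infty]$ with $1/c+1/c^*=1$, put $\Gamma_{\PI}=K_{\PI}(1+cA)\Gamma_{\bZ}+c^*B\,\Gamma_Y$, where $\infty\times0=0$.
Then
\[
\Var(f)\le\E[\Gamma_{\PI}(f)],\qquad
\Ent(f^2)\le2\E\Big[\big(1+\tfrac12\log\KU\big)\Gamma_{\PI}(f)+K_{\LS}\Gamma_{\bZ}(f)\Big].
\]

(ii) If the law is ordered, then
\begin{align}
\Var(f)&\le\E\big[3K_{\PI}\Gamma_{\bZ}(f)+4\Gamma_Y(f)\big],\label{eq:pi}\\
\Ent(f^2)&\le2\E\big[6K_{\LS}\Gamma_{\bZ}(f)+3(\log\KU)\Gamma_Y(f)\big],\label{eq:lsi}\\
\Ent(e^f)&\le\E\big[\big(2K_{\LS}\Gamma_{\bZ}(f)+4\Gamma_Y(f)\big)e^f\big]\quad\text{provided }|\nabla_yf|\le\tfrac12.\label{eq:mlsi}
\end{align}
\end{theorem}

Theorem 1 of \citet{Nak25} is part (i) with $(A,B)=(K_{\chi^2},\KV)$ and with $2K_{\LS}$ in place of $K_{\LS}$.
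In part (ii), $K_{\chi^2}$ has disappeared, and $\KU$ no longer multiplies $\Gamma_{\bZ}$.
The factor $\log\KU$ in \eqref{eq:lsi} is necessary even for Gaussian-logistic models (Section \ref{sec:sharp}).
This is the reason for passing to \eqref{eq:mlsi}.

\subsection{Tail bounds}
Inequality \eqref{eq:mlsi} tensorizes and is strong enough for Herbst's argument.

\begin{corollary}\label{cor:herbst}
Let $(\bZ_i,Y_i)_{i=1}^n$ be i.i.d.\ with an ordered law.
Suppose that $f\in\calA_n$ satisfies $\sum_i\Gamma_{\bZ_i}(f)\le v_{\bZ}$, $\sum_i\Gamma_{Y_i}(f)\le v_Y$ and $\max_i|\nabla_{y_i}f|\le L_Y$.
With probability at least $1-\delta$,
\[
f-\E[f]\le\max\Big\{\sqrt{8(K_{\LS}v_{\bZ}+2v_Y)\log(\delta^{-1})},\ 4L_Y\log(\delta^{-1})\Big\}.
\]
\end{corollary}

For $f=\Err$ we may take $v_{\bZ}=L^2R_{\bw}^2/n$, $v_Y=L^2R_b^2/n$ and $L_Y=LR_b/n$.
This already answers the two questions quoted in the introduction.
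The next result uses the Lipschitz constant of each coordinate separately.
In return it assumes nothing about $P_\pm$, and $q=0$ is allowed.

\begin{theorem}\label{thm:transport}
Let $(\bZ_i,Y_i)_{i=1}^n$ be i.i.d.\ with law $P$.
Suppose that $P_{\bZ}\le M\rho$ for a probability measure $\rho$ with $C_{\PI}(\rho)<\infty$.
Define
\begin{align*}
\omega_{\bZ}(t)&=\min\Big\{\sqrt{2MC_{\LS}(\rho)t},\ \sqrt{2MC_{\PI}(\rho)t}+\tfrac12\sqrt{C_{\PI}(\rho)}\,t\Big\},\\
\omega_Y(t)&=\min\Big\{\sqrt{2t},\ \sqrt{8qt}+\tfrac23t\Big\},
\end{align*}
where the first entry of $\omega_{\bZ}$ is omitted if $C_{\LS}(\rho)=\infty$.
Let $f\in\calA_n$ be $L_{\bZ}$-Lipschitz in each $\bz_i$ and satisfy $\max_i|\nabla_{y_i}f|\le L_Y$.
Put $\omega=L_{\bZ}\omega_{\bZ}+L_Y\omega_Y$.
Then every probability measure $Q$ with $H(Q\|P^{\otimes n})<\infty$ satisfies
\[
\E_Q[f]-\E[f]\le n\,\omega\big(H(Q\|P^{\otimes n})/n\big).
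\]
In particular, $f-\E[f]\le n\,\omega(u)$ with probability at least $1-\delta$.
\end{theorem}

\section{Concentration of uniform generalization errors}\label{sec:concentration}
We return to $\bZ=Y\bX$.
In $\omega_Y$, the number $q$ is the probability of the rarer label.

\subsection{Concentration under symmetric inputs}

\begin{theorem}\label{thm:symmetric}
Let $\bX$ be symmetric and let $\ell$ be $L$-Lipschitz.
Consider either of the following settings:
\begin{enumerate}
\item[(a)] the conditional law of $Y$ given $\bX$ is arbitrary, $\kappa_{\PI}=C_{\PI}(P_{\bX})$ and $\kappa_{\LS}=C_{\LS}(P_{\bX})$;
\item[(b)] the model \eqref{eq:link} holds with non-decreasing $g$, $\kappa_{\PI}=K_{\PI}$ and $\kappa_{\LS}=K_{\LS}$.
\end{enumerate}
For each choice of sign, each of the following holds with probability at least $1-\delta$:
\begin{align}
\pm(\Err-\E[\Err])&\le LR_{\bw}\sqrt{\kappa_{\PI}}\,\big(2\sqrt u+u/2\big)+LR_b\,\omega_Y(u),\label{eq:symP}\\
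\pm(\Err-\E[\Err])&\le 2LR_{\bw}\sqrt{\kappa_{\LS}u}+LR_b\,\omega_Y(u).\label{eq:symLS}
\end{align}
The same is true for any non-empty subset of $\calT$.
If only $\bX-\bmu$ is symmetric for some $\bmu\in\R^d$, then (a) remains valid with $R_b+R_{\bw}\|\bmu\|$ in place of $R_b$.
\end{theorem}

Setting (b) uses the isoperimetric assumptions of \citet{Nak25}, but does not require $\log g$ to be Lipschitz.
It thus includes probit and noiseless labels.
Setting (a) also allows nonlinear decision boundaries and input-dependent label noise.

\begin{remark}
A proof of the Kannan--Lov\'asz--Simonovits conjecture is presented in the preprint of \citet{BKL26}.
It gives $C_{\PI}(P_{\bX})\le C\|\operatorname{Cov}(\bX)\|_{\op}$ for log-concave $\bX$, which can be inserted in \eqref{eq:symP} for any labels.
None of our proofs depends on that result.
\end{remark}

\subsection{Comparison with the earlier bounds}
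Under a Poincar\'e inequality, the bounds of \citet{Nak25} are of order $\log(2/\delta)/\sqrt n$, even for $\theta_0=0$.
Inequality \eqref{eq:symP} improves this to $\sqrt{\log(\delta^{-1})/n}+\log(\delta^{-1})/n$.

For the log-Sobolev case, take $\bX\sim\calN(\mathbf0,\bfI_d)$, the logistic link and $R_b=0$.
Each bound then reads $LR_{\bw}\sqrt{Du}$, with $D$ as in Table \ref{tab:constants}.
All four earlier values exceed $8$ at every parameter, and they grow at least exponentially along $|\theta_0|=\|\btheta_1\|\to\infty$.
For $\theta_0=0$, \citet{Nak25} has a separate bound with $D=2$.
Theorem \ref{thm:transport} recovers it, since one may then take $\rho=P_+=P_{\bZ}$ and $M=1$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}\hline
Bound & $D$\\\hline
Weak bias & $(3+2|\theta_0|)(1+2e^{2|\theta_0|})$\\
Strong bias & $(e+|\theta_0|)(1/2+8e^{\|\btheta_1\|^2})$\\
Weak signal & at least $10e^{5\|\btheta_1\|^2/2}$\\
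Strong signal & at least $(e+\log2)\big(5/2+2e^{5|\theta_0|}\E[e^{-|\langle\bX,\btheta_1\rangle|}]\big)$\\
Theorem \ref{thm:symmetric} & $4$\\\hline
\end{tabular}
\medskip
\caption{The four bounds of \citet[Section 4.3]{Nak25} and ours.}\label{tab:constants}
\end{table}

\subsection{Concentration under asymmetric inputs}
Let $\bmu=\E[\bX]$ and $\bSigma=\operatorname{Cov}(\bX)$.
We now drop the symmetry of $\bX$ and use two properties of the loss instead.

\begin{assumption}\label{as:loss}
The loss $\ell$ is convex and $L$-Lipschitz, and $\ell(t)\ge L\max\{0,-t\}$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:curv}
There is $\beta\ge0$ such that, whenever $|b|\le R_b$, $\|\bw\|=\|\bw'\|=R_{\bw}$ and $\bgamma$ is a subgradient of $\Risk(\cdot,b)$ at $\bw$,
\[
\Risk(\bw',b)\le\Risk(\bw,b)+\langle\bgamma,\bw'-\bw\rangle+\frac\beta2\|\bw'-\bw\|^2.
\]
\end{assumption}

The logistic and hinge losses satisfy Assumption \ref{as:loss} with $L=1$.
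The logistic loss has $\ell''\le1/4$, so it satisfies Assumption \ref{as:curv} with $\beta=\|\E[\bX\bX^\top]\|_{\op}/4$ for every input law.
For the hinge loss, the smoothness can come from the inputs.

\begin{proposition}\label{prop:logconcave}
If $\ell$ is convex and $L$-Lipschitz and $\bX$ is log-concave, then for any labels Assumption \ref{as:curv} holds with
$\beta=CL\|\E[\bX\bX^\top]\|_{\op}/(R_{\bw}\sqrt{\lambda_{\min}(\bSigma)})$.
\end{proposition}

\begin{theorem}\label{thm:asymmetric}
Let $K=C_{\LS}(P_{\bX})<\infty$, and let the conditional law of $Y$ given $\bX$ be arbitrary.
Under Assumptions \ref{as:loss} and \ref{as:curv}, put
\[
S=LR_{\bw}\big(\sqrt K+\|\bmu\|\big)+LR_b+\ell(0)+\beta R_{\bw}^2.
\]
Then $\Var(\Err)\le CS^2/n$ for all $n$ and $d$.
For $\delta\le e^{-2}$, each of the following holds with probability at least $1-\delta$:
\[
\Err-\E[\Err]\le CS(\sqrt u+u),\qquad \E[\Err]-\Err\le CS(\sqrt u+u)\sqrt{\log(\delta^{-1})}.
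\]
For a general $L$-Lipschitz loss, the same conclusions hold without the two assumptions if $\ell(0)+\beta R_{\bw}^2$ is replaced by $LR_{\bw}\sqrt{\tr(\bSigma)/n}$ in $S$.
\end{theorem}

For the logistic loss, a log-Sobolev inequality for the marginal law of $\bX$ is therefore the only distributional hypothesis needed.

\section{Applications to asymptotic analysis}\label{sec:asymptotic}
Let the dimension, the loss, the radii and the law of $(\bX,Y)$ depend on $n$.

\begin{corollary}\label{cor:as}
For arbitrary labels and any growth of $d$, we have $\Err-\E[\Err]\to0$ almost surely in each of the following cases:
\begin{enumerate}
\item[(a)] $\bX$ is symmetric and $L^2(C_{\PI}(P_{\bX})R_{\bw}^2+R_b^2)\log n/n\to0$;
\item[(b)] Assumption \ref{as:loss} holds, and $L$, $\ell(0)$, $R_b$ and $R_{\bw}^2(C_{\LS}(P_{\bX})+\|\bmu\|^2)$ are bounded.
\end{enumerate}
\end{corollary}

Case (b) does not need Assumption \ref{as:curv}, so it covers the hinge loss for all log-Sobolev inputs.

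\subsection{Uniform law of large numbers}
Symmetrization and contraction give $0\le\E[\Err^\pm]\le2L(R_{\bw}(\E\|\bX\|^2)^{1/2}+R_b)/\sqrt n$; see \citet[Section 4]{Nak25}.
When this bound tends to zero, either case of Corollary \ref{cor:as} yields $\sup_{\calT}|\Risk-\Risk_n|\to0$ almost surely.

\subsection{Proportionally high-dimensional settings}
Take $\bX\sim\calN(\mathbf0,\bfI_d/d)$ and $R_{\bw}=R_1\sqrt d$, with $d$ proportional to $n$.
The mean of $\Err$ need not vanish.
By \eqref{eq:symLS}, its deviation is nevertheless at most $L(2R_1+\sqrt2R_b)\sqrt u$.
This holds uniformly over all label laws, including sequences with diverging signal or a vanishing minority class.

\section{Discussion}\label{sec:discussion}

\subsection{Sharpness}\label{sec:sharp}
\emph{The factor $\log\KU$ in \eqref{eq:lsi}.}
Let $X\sim\calN(0,1)$, with the logistic link and $(\theta_1,\theta_0)=(m,m\tau)$ for a fixed $\tau>0$.
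Then $K_{\LS}\le1$ by the Bakry--\'Emery criterion.
As $m\to\infty$, the density of $(Z,Y)$ converges to the Gaussian density times $\mathbf 1\{z>-y\tau\}$, and $q\to q_\tau=\Pr(X>\tau)$.
Take $f_+=0$, and let $f_-$ increase linearly from $0$ to $1$ on $[\tau-\epsilon,\tau]$ and be constant on either side.
Letting $m\to\infty$ and then $\epsilon\to0$, we obtain
\[
\Ent(f^2)\to q_\tau\log(1/q_\tau),\qquad\E[\Gamma_{\bZ}(f)]\to0,\qquad\E[\Gamma_Y(f)]\to q_\tau/2.
\]
Hence, if $\Ent(f^2)\le2\E[A\Gamma_{\bZ}(f)+B\Gamma_Y(f)]$ holds for all large $m$ with fixed finite $A$ and $B$, then $B\ge\log(1/q_\tau)=\lim_m\log\KU$.

\emph{The constant $\KO$.}
Let $p=q=1/2$, and let $P_+$ and $P_-$ be uniform on $[0,1]$ and $[1-\epsilon,2-\epsilon]$, where $0<\epsilon<1$.
Then $\KO=1/\epsilon$ and $K_{\chi^2}=\infty$.
Choose $f_\pm=\pm1$ on the support of $P_\pm$, with $|f|\le1$ and $f_+=f_-$ outside a shrinking neighbourhood of the overlap.
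Then $\Var(f)=1$, $\E[\Gamma_{\bZ}(f)]=0$ and $\E[\Gamma_Y(f)]\to\epsilon$.
So the coefficient of $\Gamma_Y$ must be at least $\KO$, which Theorem \ref{thm:functional} approaches as $c^*\downarrow1$.
The same construction shows that no Poincar\'e inequality holds when $X\sim\calN(0,1)$ and $Y=\operatorname{sgn}(|X|-1)$, although Theorem \ref{thm:symmetric} applies.

\emph{The constant in \eqref{eq:symLS}.}
Take $\ell(t)=Lt$, $R_b=0$, $X\sim\calN(0,1)$ and an independent uniform label.
Then $\Err$ has the law of $LR_{\bw}|X|/\sqrt n$.
Letting $\delta\to0$ shows that the factor $2$ cannot be replaced by a number below $\sqrt2$.

\subsection{The roles of symmetry and isoperimetry}\label{sec:roles}
Theorem \ref{thm:asymmetric} cannot be derived from concentration of general Lipschitz functions.
Let $\bX$ have i.i.d.\ coordinates distributed as a centred, asymmetric, log-Sobolev variable $\xi$, and let $Y$ be independent and uniform.
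Take $n=2$ and $\ell(t)=t$, and replace $\calT$ by $[-d^{-1/2},d^{-1/2}]^d\times\{0\}$.
Then $\Err$ is the $\ell_1$-norm of $(\bZ_1+\bZ_2)/(2\sqrt d)$.
With $\xi'$ an independent copy of $\xi$,
\[
\Var(\Err)\ge\Var(\E[\Err\mid Y_1,Y_2])=\frac d{16}\big(\E|\xi+\xi'|-\E|\xi-\xi'|\big)^2.
\]
The bracket equals $\int(\Pr(\xi\le t)-\Pr(-\xi\le t))^2\,dt>0$.
Thus symmetry cannot simply be deleted from Theorem \ref{thm:symmetric}, and the shape of $\calT$ matters in Theorem \ref{thm:asymmetric}.

If $\ell\ge0$, the exponential Efron--Stein inequality of \citet{BLM03}, applied through \eqref{eq:plus} below, gives
$\Err^+-\E[\Err^+]\le2(\ell(0)+LR_b+LR_{\bw}\|\E[\bX\bX^\top]\|_{\op}^{1/2})\sqrt u$
with probability at least $1-\delta$.
This needs no isoperimetry, but it has no analogue for $\Err^-$ or $\Err^{\mathrm{abs}}$.
Indeed, let $\bX$ be a standard Gaussian vector multiplied by an independent $\xi$ uniform on $\{1,2\}$, so that its marginals are uniformly subgaussian.
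Take the hinge loss, $R_{\bw}=1$, $R_b=0$ and fixed $n$.
Both errors equal $\max_{\ba\in[0,1]^n}\|\sum_ia_i\bZ_i\|/n+O(1)$.
After division by $\sqrt d$, they converge in law to the non-degenerate variable $(\sum_i\xi_i^2)^{1/2}/n$ as $d\to\infty$.

\section{Concluding remarks}\label{sec:conclusion}
For symmetric isoperimetric inputs, the fluctuation of uniform generalization errors can be bounded without any information on the labels.
For the logistic loss and log-Sobolev inputs, the same is true without symmetry.
The asymmetric case is less complete than the symmetric one: our constant is not explicit, and our lower tail bound loses a factor $\sqrt{\log(\delta^{-1})}$.
We do not know whether the rate $n^{-1/2}$ holds for every Lipschitz loss when the inputs are asymmetric and $\tr(\bSigma)\gg nK$.

\begin{thebibliography}{99}
\bibitem[Adamczak(2008)]{Ada08} Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 1000--1034.
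\bibitem[Aida and Stroock(1994)]{AS94} Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 75--86.
\bibitem[Bizeul et al.(2026)]{BKL26} Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Bobkov and Ledoux(1997)]{BL97} Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107, 383--400.
\bibitem[Bobkov et al.(2015)]{BNT15} Bobkov, S., Nayar, P. and Tetali, P. (2015). Concentration properties of restricted measures with applications to non-Lipschitz functions. arXiv:1506.06174.
\bibitem[Boucheron et al.(2005)]{BBLM05} Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
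\bibitem[Boucheron et al.(2003)]{BLM03} Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. \emph{Ann. Probab.} 31, 1583--1614.
\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chafa\"i and Malrieu(2010)]{CM10} Chafa\"i, D. and Malrieu, F. (2010). On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46, 72--96.
\bibitem[Chen et al.(2021)]{CCN21} Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281, 109236.
\bibitem[Diaconis and Saloff-Coste(1996)]{DSC96} Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 695--750.
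\bibitem[Holley and Stroock(1987)]{HS87} Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1159--1194.
\bibitem[Koehler and Vuong(2023)]{KV23} Koehler, F. and Vuong, T.-D. (2023). Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. arXiv:2310.01762.
\bibitem[Kontorovich(2014)]{Kon14} Kontorovich, A. (2014). Concentration in unbounded metric spaces and algorithmic stability. \emph{Proc. ICML}; arXiv:1309.1007.
\bibitem[Lederer and van de Geer(2014)]{LvdG14} Lederer, J. and van de Geer, S. (2014). New concentration inequalities for suprema of empirical processes. \emph{Bernoulli} 20, 2020--2038.
\bibitem[Lov\'asz and Vempala(2007)]{LV07} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
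\bibitem[Madras and Randall(2002)]{MR02} Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 581--606.
\bibitem[Marton(1986)]{Mar86} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 445--446.
\bibitem[Nakakita(2024)]{Nak24} Nakakita, S. (2024). Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.
\bibitem[Nakakita(2025)]{Nak25} Nakakita, S. (2025). Improved generalization bounds for binary linear classification via isoperimetry. arXiv:2505.16713.
\bibitem[Schlichting(2019)]{Sch19} Schlichting, A. (2019). Poincar\'e and log-Sobolev inequalities for mixtures. \emph{Entropy} 21, 89.
\end{thebibliography}

\appendix

\section{Proofs of the results in Section \ref{sec:functional}}
We use the following standard facts \citep[see][]{BLM13}.
For $\xi\ge0$,
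\begin{equation}\label{eq:dual}
\E[\xi\phi]\le\Ent(\xi)+\E[\xi]\log\E[e^\phi].
\end{equation}
Also $\Ent(\xi)=\inf_{m>0}\E[\Phi(\xi,m)]$, where $\Phi(x,m)=x\log(x/m)-x+m\ge0$, and the infimum is attained at $m=\E[\xi]$.
Entropy is subadditive under product measures, so log-Sobolev inequalities tensorize.
By Herbst's argument, $\log\E_\rho[e^{s(\phi-\E_\rho\phi)}]\le C_{\LS}(\rho)s^2/2$ for $1$-Lipschitz $\phi$.

We also need the two-point inequality of \citet[Theorem A.2]{DSC96}: for $n_\pm\ge0$,
\begin{equation}\label{eq:twopoint}
\Ent(n_Y^2)\le\lambda_p\,pq\,(n_+-n_-)^2,\qquad\lambda_p=\frac{\log p-\log q}{p-q},\quad\lambda_{1/2}=2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:functional}}
By truncation and Fatou's lemma, we may assume that $f$ is bounded.
Subscripts $\pm$ on $\E$, $\Var$ and $\Ent$ refer to $P_\pm$.

(Step 1: Poincar\'e inequalities)
Put $m_\pm=\E_\pm[f_\pm]$ and $V=p\Var_+(f_+)+q\Var_-(f_-)$.
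Then
\[
\Var(f)=V+pq(m_+-m_-)^2,\qquad V\le K_{\PI}\E[\Gamma_{\bZ}(f)].
\]
For a probability measure $\nu=hP_{\bZ}$, write
\[
m_+-m_-=(m_+-\E_\nu f_+)+(\E_\nu f_--m_-)+\E_\nu[f_+-f_-].
\]
By the Cauchy--Schwarz inequality, $|m_\pm-\E_\nu f_\pm|^2\le\chi^2(\nu\|P_\pm)\Var_\pm(f_\pm)$ and $|\E_\nu[f_+-f_-]|^2\le4\E[h^2]\E[\Gamma_Y(f)]$.
One more application gives
\[
\sqrt{pq}\,|m_+-m_-|\le\sqrt{A_hV}+\sqrt{B_h\E[\Gamma_Y(f)]},
\]
where $B_h=4pq\E[h^2]$ and, with $0/0=0$,
\[
A_h=q\chi^2(\nu\|P_+)+p\chi^2(\nu\|P_-)=pq\,\E\Big[\frac{h^2}{\eta(1-\eta)}\Big]-1.
\]
The last identity uses $dP_+/dP_{\bZ}=\eta/p$ and $dP_-/dP_{\bZ}=(1-\eta)/q$.
Since $(x+y)^2\le cx^2+c^*y^2$, the Poincar\'e inequality of (i) holds with $(A,B)=(A_h,B_h)$.

For $h=1$ we have $A_1\le K_{\chi^2}$ and $B_1=\KV$, and Jensen's inequality gives $A_1\ge\KO-1$.
For $h=\eta(1-\eta)/\E[\eta(1-\eta)]$ we have $A_h=\KO-1$, and $B_h\le\KO$ because $4\eta(1-\eta)\le1$.
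If the law is ordered, then $\E[\eta(1-\eta)]\ge q/2$, so $\KO\le2$.
Taking $c=c^*=2$ proves \eqref{eq:pi}.

(Step 2: log-Sobolev inequality of (i))
Put $n_\pm=\E_\pm[f_\pm^2]^{1/2}$.
Conditioning on $Y$ and using \eqref{eq:twopoint},
\begin{equation}\label{eq:split}
\Ent(f^2)\le2K_{\LS}\E[\Gamma_{\bZ}(f)]+\lambda_p\,pq\,(n_+-n_-)^2.
\end{equation}
Here $pq(n_+-n_-)^2=\E[f^2]-\E[n_Y]^2\le\Var(f)$.
With $x=p/q\ge1$, we have $\lambda_p=\log x+2\log x/(x-1)\le\log\KU+2$.
Step 1 now completes the proof of (i).

(Step 3: proof of \eqref{eq:lsi})
Replacing $f$ by $|f|$ increases neither $\Gamma_{\bZ}$ nor $\Gamma_Y$, so let $f\ge0$.
The number $p\lambda_p=x\log x/(x-1)$ is the average of $1+\log t$ over $[1,x]$.
By concavity and $\KU=1+x\ge2$,
\[
p\lambda_p\le1+\log(\KU/2)\le\log\KU/\log2.
\]
Put $\phi=f_+-n_+$.
The triangle inequality in $L^2(P_-)$ and $1-\eta\le1/2$ give
\[
q(n_+-n_-)^2\le2q\E_-[(f_--f_+)^2]+2q\E_-[\phi^2]\le4\E[\Gamma_Y(f)]+2p\E_+[\alpha\phi^2],
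\]
where $\alpha=(1-\eta)/\eta$ takes values in $[0,1]$ and $\E_+[\alpha]=q/p$.
By convexity, $\E_+[\KU^{\alpha}]\le1+(\KU-1)q/p=2$.
Since $n_+\ge m_+\ge0$, we also have $\E_+[\phi^2]=2n_+^2-2n_+m_+\le2\Var_+(f_+)$.
Thus \eqref{eq:dual} yields
\[
(\log\KU)\E_+[\alpha\phi^2]\le\Ent_+(\phi^2)+(\log2)\E_+[\phi^2]\le2(1+\log2)K_{\LS}\E_+\|\nabla f_+\|^2.
\]
Substituting the last three displays in \eqref{eq:split}, we obtain
\[
\Ent(f^2)\le\Big(2+\frac{4(1+\log2)}{\log2}\Big)K_{\LS}\E[\Gamma_{\bZ}(f)]+\frac4{\log2}(\log\KU)\E[\Gamma_Y(f)].
\]
The two numerical coefficients are below $12$ and $6$.

(Step 4: proof of \eqref{eq:mlsi})
Put $F_\pm=e^{f_\pm}$, $\epsilon=f_--f_+\in[-1,1]$, $m=\E_+[F_+]$ and $x=\log(F_+/m)$.
Direct computation gives
\[
\Phi(F_-,m)=\Phi(F_+,m)+\Phi(F_-,F_+)+(F_--F_+)x,\qquad\Phi(F_+,m)=F_+(x-1+e^{-x}).
\]
For $t<1$, the supremum over $x$ of $tx-(x-1+e^{-x})$ is $(1-t)\log(1-t)+t\le t^2$.
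Apply this with $t=(e^\epsilon-1)/2$, and use $|e^\epsilon-1|\le|\epsilon|(1+e^\epsilon)/2$ and $1+e^\epsilon\le4$:
\[
(F_--F_+)x\le2\Phi(F_+,m)+\tfrac12F_+(e^\epsilon-1)^2\le2\Phi(F_+,m)+\tfrac12\epsilon^2(F_++F_-).
\]
Moreover,
\[
\Phi(F_-,F_+)\le\Phi(F_-,F_+)+\Phi(F_+,F_-)=\epsilon(F_--F_+)\le\tfrac12\epsilon^2(F_++F_-).
\]
Hence $\Phi(F_-,m)\le3\Phi(F_+,m)+\epsilon^2(F_++F_-)$ pointwise.
As $qP_-\le pP_+$,
\begin{align*}
\Ent(e^f)&\le p\E_+[\Phi(F_+,m)]+q\E_-[\Phi(F_-,m)]\\
&\le4p\Ent_+(F_+)+p\E_+[\epsilon^2F_+]+q\E_-[\epsilon^2F_-].
\end{align*}
It remains to note that $\Ent_+(F_+)\le(K_{\LS}/2)\E_+[\|\nabla f_+\|^2F_+]$ and $\epsilon^2=4\Gamma_Y(f)$.\qed

\subsection{Proof of Corollary \ref{cor:herbst}}
Again we may assume that $f$ is bounded.
Put $v=2K_{\LS}v_{\bZ}+4v_Y$.
For $0\le s\le1/(2L_Y)$, subadditivity and \eqref{eq:mlsi} give $\Ent(e^{sf})\le vs^2\E[e^{sf}]$.
Equivalently, the derivative of $s^{-1}\log\E[e^{sf}]$ is at most $v$.
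So $\log\E[e^{s(f-\E f)}]\le vs^2$ on this range.
Chernoff's bound with $s=\min\{t/(2v),1/(2L_Y)\}$ gives
\[
\Pr(f-\E f>t)\le\exp\big(-\min\{t^2/(4v),\,t/(4L_Y)\}\big),
\]
which is the claim.\qed

\subsection{Proof of Theorem \ref{thm:transport}}
Let $\psi_\pi(\phi)=\log\E_\pi[e^\phi]-\E_\pi[\phi]$.
Suppose that $\psi_\pi(s\phi)\le vs^2/(2(1-cs))$ for $0<s<1/c$.
Then \eqref{eq:dual} and optimization in $s$ give
\begin{equation}\label{eq:subgamma}
\E_Q[\phi]-\E_\pi[\phi]\le\sqrt{2vH(Q\|\pi)}+cH(Q\|\pi).
\end{equation}

(Step 1: functions of $\bZ$)
The map $\pi\mapsto\psi_\pi(\phi)$ is concave and non-negative.
We can write $\rho=M^{-1}P_{\bZ}+(1-M^{-1})\rho'$ with a probability measure $\rho'$, and therefore
\[
\psi_{P_{\bZ}}(\phi)\le M\psi_\rho(\phi).
\]
Let $\phi$ be $1$-Lipschitz, so that $\psi_\rho(s\phi)\le C_{\LS}(\rho)s^2/2$.
For the Poincar\'e constant we follow \citet{AS94}, assuming by truncation that $\phi$ is bounded.
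If $x=C_{\PI}(\rho)s^2/4<1$, the Poincar\'e inequality for $e^{s\phi/2}$ gives $\psi_\rho(s\phi)\le2\psi_\rho(s\phi/2)+x/(1-x)$.
Iterating,
\[
\psi_\rho(s\phi)\le\frac{2x}{1-x}\le\frac{C_{\PI}(\rho)s^2}{2(1-s\sqrt{C_{\PI}(\rho)}/2)}.
\]
By \eqref{eq:subgamma}, $\E_Q[\phi(\bZ)]-\E[\phi(\bZ)]\le\omega_{\bZ}(H(Q\|P))$ for every law $Q$ on $\R^d\times\{\pm1\}$.

(Step 2: the case $n=1$)
We have the two decompositions
\[
f=\tfrac12(f_++f_-)+\nabla_yf=f_++k,\qquad|k|\le2L_Y\mathbf1\{y=-1\}.
\]
In each of them the first term is an $L_{\bZ}$-Lipschitz function of $\bz$, to which Step 1 applies.
Hoeffding's lemma gives $\psi_P(s\nabla_yf)\le L_Y^2s^2/2$.
Also, for $0<s<3/(2L_Y)$,
\[
\psi_P(sk)\le\E[e^{sk}-1-sk]\le q(e^{2sL_Y}-1-2sL_Y)\le\frac{4qL_Y^2s^2}{2(1-2L_Ys/3)}.
\]
Applying \eqref{eq:subgamma} and taking the better decomposition proves the case $n=1$.

(Step 3: tensorization)
Let $f_i$ be $f$ integrated against $P$ in the pairs $i+1,\dots,n$.
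As a function of its $i$th pair, it satisfies the hypotheses of Step 2.
Let $Q_i$ be the conditional law under $Q$ of the $i$th pair given the earlier ones.
The function $\omega$ is concave and non-decreasing, so the chain rule for relative entropy gives
\[
\E_Q[f]-\E[f]=\sum_{i=1}^n\E_Q\Big[\int f_i\,d(Q_i-P)\Big]\le\sum_{i=1}^n\E_Q\big[\omega(H(Q_i\|P))\big]\le n\,\omega\Big(\frac{H(Q\|P^{\otimes n})}n\Big).
\]
If the event $\{f-\E f>n\omega(u)\}$ had probability above $\delta$, conditioning on it would give a law $Q$ with $H(Q\|P^{\otimes n})\le nu$ that violates this inequality.\qed

\section{Proofs of the results in Sections \ref{sec:concentration} and \ref{sec:asymptotic}}

\subsection{Proof of Theorem \ref{thm:symmetric}}
The $i$th loss term is $\ell(\langle\bz_i,\bw\rangle+y_ib)$, and suprema preserve Lipschitz bounds.
Hence $\pm\Err$ satisfy the hypotheses of Theorem \ref{thm:transport} with $L_{\bZ}=LR_{\bw}/n$ and $L_Y=LR_b/n$, for any non-empty subset of $\calT$.
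In setting (a), $\bZ\in\{\bX,-\bX\}$ gives $P_{\bZ}\le P_{\bX}+P_{-\bX}=2P_{\bX}$.
In setting (b) the law is ordered, so $P_{\bZ}\le2pP_+\le2P_+$.
In both cases we apply Theorem \ref{thm:transport} with $M=2$.
For the last assertion, use $Y(\bX-\bmu)$ in place of $\bZ$ and $b+\langle\bmu,\bw\rangle$ in place of $b$.\qed

\subsection{Proof of Proposition \ref{prop:logconcave}}
Put $t=Y(\langle\bX,\bw\rangle+b)$ and $\epsilon=\langle\bX,\bw'-\bw\rangle$.
Since $\bw\ne\mathbf0$, the variable $t$ has no atoms.
Thus $\Risk(\cdot,b)$ is differentiable at $\bw$, with gradient $\E[\ell'(t)\bZ]$.
The measure $\ell''$ has mass at most $2L$, and
\[
\ell(t+Y\epsilon)-\ell(t)-\ell'(t)Y\epsilon\le|\epsilon|\,\ell''([t-|\epsilon|,t+|\epsilon|]).
\]
Summing over the two values of $Y$ and using Fubini's theorem, the expectation of the right-hand side is at most $4L\sup_x\E[|\epsilon|\mathbf1\{|\langle\bX,\bw\rangle-x|\le|\epsilon|\}]$.

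Let $\sigma^2=\langle\bw,\bSigma\bw\rangle$ and $\alpha^2=\E[\epsilon^2]$.
Write $\langle\bX-\bmu,\bw\rangle=\sigma U_1$ and $\epsilon=\alpha_0+\alpha_1U_1+\alpha_2U_2$, where $\bU=(U_1,U_2)$ is isotropic and log-concave and $\sum_j\alpha_j^2=\alpha^2$.
If $\bw'$ is parallel to $\bw$, take for $U_2$ an independent standard Gaussian variable.
An isotropic log-concave density on $\R^2$ is at most $Ce^{-\|\cdot\|/C}$ \citep[see][Section 5]{LV07}.
On $\{j\le\|\bU\|<j+1\}$ we have $|\epsilon|\le\alpha(j+2)$, and the indicator confines $\bU$ to a set of area at most $4\alpha(j+2)^2/\sigma$.
Summing over $j\ge0$ bounds the supremum by $C\alpha^2/\sigma$.
Finally, $\alpha^2\le\|\E[\bX\bX^\top]\|_{\op}\|\bw'-\bw\|^2$ and $\sigma^2\ge R_{\bw}^2\lambda_{\min}(\bSigma)$.\qed

\subsection{Proof of Theorem \ref{thm:asymmetric}}
Replacing $(\ell,\bX,\bw)$ by $(\ell/L,R_{\bw}\bX,\bw/R_{\bw})$ divides both $\Err$ and $S$ by $L$.
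We may therefore assume that $L=R_{\bw}=1$.

Take $n$ further independent observations, indexed by $n+1,\dots,2n$.
A superscript $(i)$ means that observation $i$ has been replaced by observation $n+i$.
Put
\[
W(\Err)=\Big(\sum_{i=1}^n(\Err-\Err^{(i)})_+^2\Big)^{1/2},\qquad r=\sqrt{\frac{\tr(\bSigma)}n},\qquad s=\|\E[\bX\bX^\top]\|_{\op}^{1/2}\le\sqrt K+\|\bmu\|.
\]
Let $\bfZ$ be the $2n\times d$ matrix with rows $\bZ_j^\top$, and define
\[
\vartheta=\sup_{\ba\in\R^{2n},\ \|\ba\|=1}\big|n^{-1/2}\|\bfZ^\top\ba\|-r\big|.
\]
The supremum is unchanged when the signs of some rows are changed.
Hence $\vartheta$ is a function of the inputs alone.

\begin{lemma}\label{lem:cancel}
For every $1$-Lipschitz loss,
\begin{equation}\label{eq:crude}
\sqrt n\,W(\Err^\pm)\le\sqrt2(r+\vartheta)+2R_b.
\end{equation}
Under Assumptions \ref{as:loss} and \ref{as:curv}, with $B=\vartheta+s+\ell(0)+R_b$,
\begin{equation}\label{eq:fine}
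\sqrt n\,W(\Err^-)\le24B+25\beta.
\end{equation}
Both bounds hold for every realization of the data.
\end{lemma}

\begin{proof}
Evaluating the modified objective at a maximizer $(\bw,b)$ of the original one gives
\[
\Err^\pm-\Err^{\pm(i)}\le\big(|\langle\bZ_i-\bZ_{n+i},\bw\rangle|+2R_b\big)/n.
\]
Since $\|\bfZ\|_{\op}\le\sqrt n(r+\vartheta)$, this proves \eqref{eq:crude}.
It also proves \eqref{eq:fine} when $r\le4B$.
From now on let $r>4B$.
With $\bfE=\bfZ\bfZ^\top-nr^2\bfI_{2n}$, we then have
\begin{equation}\label{eq:gram}
\|\bfZ\|_{\op}\le\tfrac54r\sqrt n,\qquad\|\bfE\|_{\op}\le n\vartheta(2r+\vartheta)\le\tfrac94nr\vartheta.
\end{equation}

(Step 1: the maximizer)
Let $(\bw,b)$ maximize $\Risk_n-\Risk$ on $\calT$.
For $j\le n$, put $t_j=\langle\bZ_j,\bw\rangle+Y_jb$ and choose $a_j\in\partial\ell(t_j)\subset[-1,1]$.
Set $a_j=0$ for $j>n$, and let $\bxi=\bfZ^\top\ba/n$.
By convexity, $\Risk_n(\bw',b)\ge\Risk_n(\bw,b)+\langle\bxi,\bw'-\bw\rangle$ for all $\bw'$.
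It follows that $\bw$ also maximizes the concave function $\langle\bxi,\cdot\rangle-\Risk(\cdot,b)$ on the unit ball.
Hence there is a subgradient $\bgamma$ of $\Risk(\cdot,b)$ at $\bw$ such that $\bzeta=\bxi-\bgamma$ lies in the normal cone of the ball at $\bw$.
We have $\|\bgamma\|\le s$, because $\Risk(\cdot,b)$ is $s$-Lipschitz.

The mean $\bar{\bZ}=n^{-1}\sum_{j\le n}\bZ_j$ satisfies $\|\bar{\bZ}\|\ge r-\vartheta>0$.
Testing the point $(-\bar{\bZ}/\|\bar{\bZ}\|,0)$ and using $\ell(t)\ge-t$ gives $\Err^-\ge r-\vartheta-\ell(0)-s$.
On the other hand, $\Risk\ge0$ and $\ell(t_j)\le\ell(0)+a_jt_j$ give $\Err^-\le\ell(0)+\|\bxi\|+R_b$.
Consequently,
\begin{equation}\label{eq:multiplier}
\|\bzeta\|\ge r-2B\ge r/2,\qquad\text{and hence}\qquad\bw=\bzeta/\|\bzeta\|.
\end{equation}

(Step 2: moving the maximizer)
For $i\le n$, define
\[
\bdelta_i=\frac{a_i}n(\bZ_{n+i}-\bZ_i),\qquad\bzeta_i=\bzeta+\bdelta_i,\qquad\bw_i=\frac{\bzeta_i}{\|\bzeta_i\|},
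\]
with $\bw_i=\bw$ if $\bzeta_i=\mathbf0$.
We have $\|\bdelta_i\|\le\sqrt2\|\bfZ\|_{\op}/n$.
So \eqref{eq:gram} and \eqref{eq:multiplier} give $\|\bw_i-\bw\|^2\le4\|\bdelta_i\|^2/\|\bzeta\|^2\le50/n$.
The tangent inequalities for $\ell$ at the points $t_j$, and Assumption \ref{as:curv}, give respectively
\begin{align*}
\Risk_n^{(i)}(\bw_i,b)&\ge\Risk_n(\bw,b)+\langle\bxi+\bdelta_i,\bw_i\rangle-\langle\bxi,\bw\rangle-2R_b/n,\\
\Risk(\bw_i,b)&\le\Risk(\bw,b)+\langle\bgamma,\bw_i-\bw\rangle+25\beta/n.
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eq:increment}
\Err^--\Err^{-(i)}\le\|\bzeta\|-\|\bzeta_i\|+\frac{2R_b+25\beta}n.
\end{equation}

(Step 3: cancellation)
Write $\bfZ\bzeta=r^2\ba+\be$, where $\be=\bfE\ba/n-\bfZ\bgamma$.
By \eqref{eq:gram} and $\|\ba\|\le\sqrt n$, we have $\|\be\|\le\frac94rB\sqrt n$.
Also $\|\bZ_{n+i}-\bZ_i\|^2=2nr^2+\epsilon_i$ with $|\epsilon_i|\le2\|\bfE\|_{\op}$.
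Therefore
\begin{align*}
\|\bzeta_i\|^2-\|\bzeta\|^2&=\frac{2a_i}n(e_{n+i}-e_i-r^2a_i)+\frac{a_i^2}{n^2}(2nr^2+\epsilon_i)\\
&=\frac{2a_i}n(e_{n+i}-e_i)+\frac{a_i^2\epsilon_i}{n^2}.
\end{align*}
The terms in $r^2$ have cancelled.
As a vector indexed by $i\le n$, the last expression has Euclidean norm at most
\[
\frac{2\sqrt2}n\|\be\|+\frac{2\|\bfE\|_{\op}}{n^{3/2}}\le\frac{11rB}{\sqrt n}.
\]
Dividing by $\|\bzeta\|+\|\bzeta_i\|\ge r/2$ shows that the vector $(\|\bzeta\|-\|\bzeta_i\|)_{i\le n}$ has norm at most $22B/\sqrt n$.
Together with \eqref{eq:increment} and $R_b\le B$, this proves \eqref{eq:fine}.
\end{proof}

The next lemma is the usual net estimate for singular values.

\begin{lemma}\label{lem:net}
For $k\ge2$, we have $\|\vartheta\|_k\le\sqrt2\|\bmu\|+C\sqrt{K(1+k/n)}$.
\end{lemma}

\begin{proof}
For a unit vector $\ba\in\R^{2n}$, put $N_{\ba}=\|\sum_ja_j(\bX_j-\bmu)\|$, and let $\tau=r\sqrt n$.
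Then $\vartheta\le\sqrt2\|\bmu\|+n^{-1/2}\sup_{\ba}|N_{\ba}-\tau|$.
The variable $N_{\ba}$ is a $1$-Lipschitz function of $(\bX_j)_{j\le2n}$, and $\E[N_{\ba}^2]=\tau^2$.
By the tensorized log-Sobolev inequality, $\Var(N_{\ba})\le K$.
Thus $|\E N_{\ba}-\tau|\le\sqrt K$, and
\[
\Pr(|N_{\ba}-\tau|>\sqrt K+t)\le2e^{-t^2/(2K)}.
\]
Let $T$ be the maximum of $|N_{\ba}-\tau|$ over a $1/4$-net of the unit sphere with at most $9^{2n}$ points.
A union bound gives $\|T\|_k\le C\sqrt{K(n+k)}$.
On the sphere, $N_{\ba}^2-\tau^2$ is a quadratic form, so its largest absolute value is at most twice that on the net.
Hence, for any unit $\ba$ and $x=|N_{\ba}-\tau|$,
\[
x\max\{x,\tau\}\le|N_{\ba}^2-\tau^2|\le2T(2\tau+T)\le6T\max\{T,\tau\}.
\]
This forces $x\le6T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymmetric}]
(Step 1: moments of $W$)
We claim that, in both parts of the theorem,
\begin{equation}\label{eq:Wk}
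w_k:=\|W(\Err)\|_k\le\frac{CS}{\sqrt n}\Big(1+\sqrt{k/n}\Big),\qquad k\ge2.
\end{equation}
Since $W(\Err^{\mathrm{abs}})\le W(\Err^+)+W(\Err^-)$, it suffices to treat $\Err^\pm$.
Lemmas \ref{lem:cancel} and \ref{lem:net} cover all cases except $\Err^+$ under Assumptions \ref{as:loss} and \ref{as:curv}.
For that case, let $(\bw,b)$ be a maximizer of $\Risk-\Risk_n$, chosen measurably from the first $n$ observations.
As $\ell\ge0$,
\begin{equation}\label{eq:plus}
\Err^+-\Err^{+(i)}\le\frac1n\ell(\langle\bZ_{n+i},\bw\rangle+Y_{n+i}b)\le\frac{\ell(0)+R_b+|\langle\bX_{n+i},\bw\rangle|}n.
\end{equation}
Given the first $n$ observations, $(\sum_i\langle\bX_{n+i},\bw\rangle^2)^{1/2}$ is a $1$-Lipschitz function of the remaining inputs, with mean at most $s\sqrt n$.
Its $L^k$-norm is therefore at most $s\sqrt n+C\sqrt{Kk}$, and \eqref{eq:Wk} follows.

(Step 2: variance and upper tail)
The Efron--Stein inequality gives $\Var(\Err)\le w_2^2\le CS^2/n$.
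Theorem 2 of \citet{BBLM05} states that $\|(\Err-\E\Err)_+\|_k\le\sqrt{2\kappa k}\,\|\sqrt{V^+}\|_k$ for real $k\ge2$.
Here $\kappa<1.271$, and $V^+$ is the conditional expectation of $W(\Err)^2$ given the first $n$ observations.
By Jensen's inequality, $\|\sqrt{V^+}\|_k\le w_k$.
Markov's inequality with $k=\log(\delta^{-1})$ gives the upper tail bound.

(Step 3: lower tail)
We use a variant of Theorem 4 of \citet{BBLM05}, with a direct proof.
Let $m$ be a median of $\Err$, and put $U=(m-\Err)_+$ and $W=W(\Err)$.
Since $\Pr(U>0)\le1/2$, we have $\E[U^k]\le2\Var(U^{k/2})$.
Also $U^{(i)}\le U+(\Err-\Err^{(i)})_+\le U+W$.
The Efron--Stein inequality, the mean value theorem and H\"older's inequality give
\[
\|U\|_k^k\le2\sum_i\E\big[\big((U^{(i)})^{k/2}-U^{k/2}\big)_+^2\big]\le\frac{k^2}2\E\big[(U+W)^{k-2}W^2\big]\le\frac{k^2}2(\|U\|_k+w_k)^{k-2}w_k^2.
\]
All these moments are finite.
If $\|U\|_k>2kw_k$, this would give $1\le e^{1/2}/8$, which is false.
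As $|m-\E\Err|\le\sqrt{\Var(\Err)}\le w_k$, we conclude that $\|(\E\Err-\Err)_+\|_k\le(2k+1)w_k$.
Markov's inequality with $k=\log(\delta^{-1})$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:as}}
For (a), apply \eqref{eq:symP} with $\delta=n^{-2}$ and the Borel--Cantelli lemma.
For (b), fix $\epsilon>0$ and let $\ell_\epsilon(t)$ be the average of $\ell$ over $[t-\epsilon,t+\epsilon]$.
Then $\ell\le\ell_\epsilon\le\ell+L\epsilon$, and $\ell_\epsilon$ satisfies Assumption \ref{as:loss}.
Its derivative is $(L/\epsilon)$-Lipschitz, so Assumption \ref{as:curv} holds with $\beta=L\|\E[\bX\bX^\top]\|_{\op}/\epsilon$.
The constant $S$ is then bounded in $n$.
Theorem \ref{thm:asymmetric} with $\delta=n^{-2}$ and the Borel--Cantelli lemma prove the claim for $\ell_\epsilon$.
Replacing $\ell_\epsilon$ by $\ell$ changes $\Err$ by at most $L\epsilon$.
Letting $\epsilon\to0$ along a sequence finishes the proof.\qed

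\end{document}
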